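# Degree of ill-posedness under bounded random noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the best possible accuracy for linear operator equations under independent noise whose density jumps at both ends of its support, such as uniform noise. The operator, the source set and the dimension are arbitrary, provided that the signal is bounded by a multiple of the noise level or that each datum is taken twice. Such noise is equivalent to Gaussian noise with random standard deviations which are disclosed to the observer. The resulting degree of ill-posedness is computed from a matrix equation, which contains one term for each observation and a logarithmic interaction between pairs of observations. This interaction cannot be omitted, and no interaction of higher order is needed.

## 1. Introduction

Let $A\colon X\to\mathbb R^N$ be a bounded operator on a real Hilbert space, where $\mathbb R^N$ carries the norm $(N^{-1}\sum y_i^2)^{1/2}$. We want to recover $x$ from

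$$y_\delta=Ax+\delta\xi. \tag{1.1}$$

The $\xi_i$ are independent with a known density $f$. We call the noise *sharply bounded* if $f$ has bounded variation, vanishes outside $[-1,1]$, and has positive limits at both endpoints. Uniform noise, which is the error of dithered rounding, is the main example. Symmetry and log-concavity are not required.

The solution belongs to a set

$$F=\{Tv,\ \|v\|\le R\} \tag{1.2}$$

with compact $T$. The choice $T=\varphi(A^*A)$ gives the general source set $A_\varphi(R)$. For a bounded operator $S$ from $X$ into a Hilbert space, the best possible accuracy is

$$e(F,S,\delta):=\inf_{\hat x}\sup_{x\in F}\big(\mathbf E\|S(x-\hat x(y_\delta))\|^2\big)^{1/2}.$$

We shall need one of the following conditions.

- **(B)** There is $B\ge1$ with $|(Ax)_i|\le B\delta$ for all $x\in F$ and all $i$.
- **(R)** The rows of $A$ come in identical pairs.

Condition (B) describes the sampling of bounded functions at a fixed noise level. Condition (R) restricts neither $F$ nor $\delta$.

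**Previous approaches.** For Gaussian noise, Mathé [12] showed that the loss of accuracy on source sets is governed by the degree of ill-posedness $\alpha(t)=(\sum_{s_k\ge t}1/s_k)^{1/2}$, where $s_k$ are the eigenvalues of $A^*A$; see also [4]. For general ellipsoids the Gaussian error is a supremum over prior covariances [8, 14]. The question behind [12] is how the loss depends on the operator and on the type of noise. However, $\alpha$ sees only the covariance of the noise.

Jumps of the density are known to give faster rates. This is classical for a fixed finite number of parameters [7]. For regression on smoothness classes see Meister and Reiß [13], and for linear functionals of a boundary see Reiß and Selk [15]. In growing dimension, Yi and Neykov [17] showed that the Chebyshev estimator under uniform noise is nearly minimax for some designs and suboptimal for others. Compton and Schramm [3] obtain rates for symmetric log-concave errors in terms of the Hellinger modulus. None of these works gives the order of the error for an arbitrary operator. Two questions remain.

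- What replaces $\alpha$ for such noise, and can it be computed?
- Does it give the accuracy without factors that grow with the dimension?

Section 2 defines and computes the degree of ill-posedness. Section 3 proves the main result, Theorem 2. Writing $(Ax)_i=\delta\langle a_i,x\rangle$, it states that

$$e^2(F,S,\delta)\asymp\sup_{\Sigma}\ \mathbf E\operatorname{tr}S\Big(\Sigma^{-1}+\sum_{i=1}^N\frac{a_i\otimes a_i}{U_i^2}\Big)^{-1}S^*,$$

where the $U_i$ are independent and uniform on $(0,1)$, and $\Sigma$ ranges over the covariances compatible with $F$. The constants depend only on $f$ and, under (B), on $B$. Examples are given in Section 4.

## 2. The degree of ill-posedness for sharply bounded noise

### 2.1. Definition and computation

Let $\Sigma$ be a non-negative operator of finite rank. We work on its range: the $a_i$ are projected onto it, zero vectors are dropped, and inverses are extended by zero. The symbol $\preceq$ denotes the order of quadratic forms.

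**Definition 1.** *The degree of ill-posedness of (1.1) under sharply bounded noise is the map*

$$\Sigma\mapsto\Gamma(\Sigma):=\mathbf E\Big(\Sigma^{-1}+\sum_{i=1}^N U_i^{-2}\,a_i\otimes a_i\Big)^{-1}.$$

This is the Bayes error covariance for the prior $N(0,\Sigma)$ if the $i$th datum has Gaussian noise with known standard deviation $\delta U_i$. If we put $U_i=1$ and let the prior become flat on the first $n$ singular vectors, then the trace tends to $\delta^2N^{-1}\sum_{k\le n}1/s_k$. This is the quantity from [12].

For positive definite $M$ let $|b|:=\langle M^{-1}b,b\rangle^{1/2}$, $\tau_i:=|a_i|$ and $w_i:=a_i/\tau_i$. Let $d_{ij}$ be the shorter of the vectors $w_i\pm w_j$. Consider the equation

$$M=\Sigma^{-1}+H+L, \tag{2.1}$$

where

$$H:=\sum_i\tau_i\,w_i\otimes w_i,\qquad L:=\sum_{i<j}L_{ij},\qquad L_{ij}:=\tau_i\tau_j\,\log_+\frac1{|d_{ij}|}\ d_{ij}\otimes d_{ij},$$

and $L_{ij}=0$ if $d_{ij}=0$. The equation $M=H$ defines the $\ell_1$ Lewis weights [10]. The term $L$ is the interaction of nearly parallel observations.

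**Theorem 1.** *Equation (2.1) has a solution. There are absolute constants $0<c<C$ such that every solution obeys*

$$c\,M^{-1}\preceq\Gamma(\Sigma)\preceq C\,M^{-1}.$$

We prove existence and the left inequality here. The right inequality is obtained in Section 3.3.

*Proof of existence.* Put $\sigma_i=\langle\Sigma a_i,a_i\rangle^{1/2}$ and $\sigma=\sum\sigma_i$. Suppose that $\Sigma^{-1}\preceq M\preceq\lambda\Sigma^{-1}$. Then $\sigma_i/\sqrt\lambda\le\tau_i\le\sigma_i$, hence $H\preceq\sigma\sqrt\lambda\,\Sigma^{-1}$.

The pairs with $|d_{ij}|\le\varepsilon:=\min(1,\sigma^{-2})$ contribute at most $M/2$ to $L$. The others contribute at most $2\sigma\log(1/\varepsilon)H$. For large $\lambda$ the right side of (2.1) therefore maps this order interval continuously into itself, and Brouwer's theorem applies. □

Given a solution, we pass to *normal coordinates*, in which $M=I$. There the $w_i$ are unit vectors and $\Sigma^{-1},H,L\preceq I$. Since $|d_{ij}|\le1$ means $|\langle w_i,w_j\rangle|\ge1/2$, we obtain

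$$\tau_i\le1,\qquad \sum_{j:\,|d_{ij}|\le1}\tau_j\le4,\qquad \sum_{i<j:\,|d_{ij}|\le1}\tau_i\tau_j\,d_{ij}\otimes d_{ij}\preceq8H. \tag{2.2}$$

### 2.2. Interactions of higher order are negligible

Let $m$ be the measure with mass $\tau_i$ at $w_i$. Then $H\preceq I$ reads

$$\int\langle w,b\rangle^2\,dm(w)\le|b|^2. \tag{2.3}$$

We use three standard facts [9] on a Poisson process $\Pi$ with finite intensity measure $\lambda$. Let $g$ be bounded and $D_pg:=g(\Pi+p)-g(\Pi)$.

- Mecke's formula: $\mathbf E\sum_{p\in\Pi}h(p,\Pi)=\int\mathbf E\,h(p,\Pi+p)\,d\lambda$ for $h\ge0$.
- The Poincaré inequality: $\operatorname{Var}g\le\int\mathbf E(D_pg)^2d\lambda$.
- The perturbation formula: under the intensity $r\lambda$, the derivative of $\mathbf Eg$ in $r$ is $\int\mathbf ED_pg\,d\lambda$.

**Lemma 1.** *Let $W=\sum t^{-2}w\otimes w$, summed over the points $(w,t)$ of a Poisson process with intensity $dm\,dt$, $t>0$. Then $\mathbf E(I+W)^{-1}\succeq cI$ with an absolute constant.*

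*Proof.* Fix a unit vector $\theta$. For every random vector $v$,

$$(\mathbf E\langle\theta,v\rangle)^2\le\mathbf E\langle(I+W)^{-1}\theta,\theta\rangle\ \mathbf E\langle(I+W)v,v\rangle.$$

So it suffices to find $v$ with $|v|\le1$, $\mathbf E\langle\theta,v\rangle\ge1/2$ and $\mathbf E\langle Wv,v\rangle\le C$. We use a continuous version of Kaczmarz's iteration.

*Step 1: The flow.* Let $\Pi$ consist of the points with $t\le1/16$. Give each point the lifetime $\ell(t)=t^{-\gamma}$, with an absolute constant $\gamma\le1/3$ chosen below. For a finite configuration $\pi$, let $\Phi_\pi(u,u')$ be the propagator from time $u'$ to time $u$ of

$$\dot b(u)=-\sum_{(w,t)\in\pi,\ \ell(t)>u}\langle w,b(u)\rangle\,w.$$

It is a contraction. Put $v_\pi(u)=\Phi_\pi(u,0)\theta$ and $v=v_\Pi(\infty)$.

Let $b$ and $b+\Delta$ be the solutions for $\pi$ and $\pi+\pi'$ which start from the same unit vector at time $u'$. Differentiating $|\Delta|^2$ gives

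$$\tfrac12|\Delta(u)|^2\le-\sum_{\pi'}\int\langle w,\Delta\rangle\langle w,b+\Delta\rangle\le\tfrac14\sum_{\pi'}\int\langle w,b\rangle^2, \tag{2.4}$$

with integrals over $[u',u]\cap[0,\ell(t)]$. If $\pi'$ is a Poisson process on $t\le\nu$ with intensity at most $dm\,dt$, then

$$\mathbf E|\Delta(u)|^2\le\nu^{1-\gamma},\qquad|\mathbf E\Delta(u)|\le2\nu^{1-\gamma}. \tag{2.5}$$

The first bound follows from (2.3) and (2.4). For the second, add a single point to any configuration. Then

$$\Delta(u)=-\int\Phi(u,r)w\,\langle w,(b+\Delta)(r)\rangle\,dr,$$

and the first inequality in (2.4) shows that $\int\langle w,b+\Delta\rangle^2\le\int\langle w,b\rangle^2$. By (2.3) and the Cauchy–Schwarz inequality, $|\int\Delta(u)\,dm(w)|\le\ell(t)$. The perturbation formula gives the claim. By time reversal, (2.5) also holds for the adjoint propagators.

In particular $\mathbf E\langle\theta,v\rangle\ge1/2$. The points with $t>1/16$ are independent of $v$ and contribute at most $16$ to $\mathbf E\langle Wv,v\rangle$. By Mecke's formula it remains to prove

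$$\int_0^{1/16}t^{-2}\int\mathbf E\,G^2\,dm(w)\,dt\le C,\qquad G:=\langle w,v_{\Pi+(w,t)}(\infty)\rangle. \tag{2.6}$$

*Step 2: Reduction to two points.* Fix $t$, and put $\ell=\ell(t)$ and $\nu=\min(1/16,2^{1/\gamma}t)$. Write $\Pi=\Pi^\circ+\Pi'$, where $\Pi'$ contains the points with $t'\le\nu$. Lifetimes are at least $\ell/2$ in $\Pi'$ and less than $\ell/2$ in $\Pi^\circ$.

Let $Y$ be the change of $G$ when a further point $(w',t')$ with $t'\le\nu$ is added. We write $\mathbf E'$ for expectation over $\Pi'$. A superscript $\circ$ marks a quantity computed with $\Pi^\circ$ in place of $\Pi$. We claim that

$$\int\mathbf E'G^2\,dm\le2\int(G^\circ)^2dm+2\int_0^\nu\!\!\iint(Y^\circ)^2\,dm\,dm\,dt'+Ct^{3/2}. \tag{2.7}$$

Write $b_1=w$, $b_2=w'$, $\ell_1=\ell$, $\ell_2=\ell(t')$ and $\bar\ell=\max(\ell_1,\ell_2)$. We work in $L_2([0,\bar\ell]\cup\{\infty\})$, where $\infty$ has unit mass. Put

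$$z_j(u)=\langle b_j,v_\Pi(u)\rangle,\qquad(K_{jk}r)(u)=\int_0^{u\wedge\ell_k}\langle b_j,\Phi_\Pi(u,u')b_k\rangle\,r(u')\,du'.$$

Let $r_j$ be the scalar product of $b_j$ with the trajectory after both points are added. Duhamel's formula gives $(I+K)r=z$ for the block operator $K=(K_{jk})$.

Below, $P$ denotes quantities bounded by $C\bar\ell^{C_0}$, where $C_0$ does not depend on $\gamma$. Clearly $\|K\|\le P$. For arbitrary $r$ put $\Delta(u)=\sum_k\int_0^{u\wedge\ell_k}\Phi_\Pi(u,u')b_k\,r_k(u')\,du'$. Then

$$\sum_j\int_0^{\ell_j}r_j\,(Kr)_j\ge\int_0^{\bar\ell}\langle\dot\Delta,\Delta\rangle\ge0.$$

Since $Kr$ depends only on the restrictions of the $r_j$ to $[0,\ell_j]$, this yields $\|(I+K)^{-1}\|\le1+\|K\|\le P$. In the same way $Q:=(I+K_{11})^{-1}$ has norm at most $P$. Moreover,

$$G=(Qz_1)(\infty),\qquad Y=-\big(QK_{12}[(I+K)^{-1}z]_2\big)(\infty). \tag{2.8}$$

We bound operator norms by Hilbert–Schmidt norms. From (2.3), (2.5) and $\nu^{-\gamma}\le\ell$ we obtain, for $j=1,2$,

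$$\int\big(\|z_j\|^2+\|K_{12}\|^2\big)dm(b_j)\le P,$$

$$\mathbf E'\!\int\big(\|z_j-z_j^\circ\|^2+\|K_{12}-K_{12}^\circ\|^2\big)dm(b_j)+\mathbf E'\|K-K^\circ\|^2\le P\nu,$$

$$\int\|\mathbf E'z_1-z_1^\circ\|^2dm+\|\mathbf E'K_{11}-K_{11}^\circ\|^2\le P\nu^2.$$

The resolvent identity, to first and to second order, gives $\mathbf E'\|Q-Q^\circ\|^2\le P\nu$ and $\|\mathbf E'Q-Q^\circ\|\le P\nu$. Now write

$$Qz_1-Q^\circ z_1^\circ=(Q-Q^\circ)z_1^\circ+Q^\circ(z_1-z_1^\circ)+(Q-Q^\circ)(z_1-z_1^\circ).$$

It follows that $\int(\mathbf E'G-G^\circ)^2dm\le P\nu^2$. Also by (2.8),

$$|Y-Y^\circ|\le P\big(\|K_{12}\|\,\|z-z^\circ\|+\|K_{12}-K_{12}^\circ\|\,\|z^\circ\|+\|K-K^\circ\|\,\|K_{12}^\circ\|\,\|z^\circ\|\big).$$

We square this, and in each term which contains $z_j$ we first integrate over the other direction. The result is $\iint\mathbf E'(Y-Y^\circ)^2dm\,dm\le P\nu$.

Choose $\gamma$ with $\gamma C_0\le1/2$. Then $P\nu^2$ and $\int_0^\nu P\nu\,dt'$ are at most $Ct^{3/2}$, and the Poincaré inequality for $\Pi'$ proves (2.7).

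*Step 3: Two points.* Put $v^\circ=v_{\Pi^\circ}$ and $p_0=v^\circ(\ell/2)=v^\circ(\infty)$. Define

$$Z(w)^2:=\langle w,p_0\rangle^2+\int_0^{\ell/2}\langle w,v^\circ(u)\rangle^2du,\qquad Z:=Z(w)+Z(w').$$

Then $\int Z(w)^2dm\le2\ell$. Let $p_1$ and $p_2$ be the states at time $\ell/2$ when the first point, or both points, are added to $\Pi^\circ$. By (2.4) we have $|p_1-p_0|\le Z(w)$ and $|p_2-p_0|\le Z$. After time $\ell/2$ only the added points act. Hence

$$G^\circ=\mathrm e^{-\ell/2}\langle w,p_1\rangle,\qquad\int(G^\circ)^2dm\le8\ell\,\mathrm e^{-\ell}. \tag{2.9}$$

The sign of $w'$ is immaterial, so let $\rho=\langle w,w'\rangle\ge0$. Put $d=w-w'$, $\beta_\pm=\frac12\langle w\pm w',p_2\rangle$ and $\sigma=\min(\ell_1,\ell_2)-\ell/2\in[0,\ell/2]$. Solving the two-dimensional system gives

$$G^\circ+Y^\circ=\mathrm e^{-\ell/2}\big[(1-\kappa\rho)\,\mathrm e^{-\rho\sigma}\beta_++(1+\kappa\rho)\,\mathrm e^{\rho\sigma}\beta_-\big],$$

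where $\kappa=1-\mathrm e^{-(\ell_2-\ell_1)_+}$.

If $\rho\le1/2$, it follows that

$$|Y^\circ|\le C\rho\,\ell\,\mathrm e^{-\ell/4}Z+\mathrm e^{-\ell/2}|\langle w,p_2-p_1\rangle|.$$

We apply (2.8) to $\Pi^\circ$ with both lifetimes replaced by $\ell/2$. This bounds $|\langle w,p_2-p_1\rangle|$ by $C\ell^{C_0}\|K_{12}^\circ\|Z$. So these pairs contribute at most $C/\ell$ to $\iint(Y^\circ)^2dm\,dm$.

If $\rho>1/2$, then $|d|^2=2(1-\rho)<1$, and

$$|Y^\circ|\le C\,\mathrm e^{-\ell/2}Z+\mathrm e^{-\ell|d|^2/4}\big(|\langle d,p_0\rangle|+|d|\,Z\big). \tag{2.10}$$

*Step 4: Summation over the scales.* We replace $v^\circ(u)$ by $v$, which does not depend on $t$. For $u\le\ell/2$, let $\Pi_u\subset\Pi^\circ$ consist of the points with lifetime below $u$. Compare both $v^\circ(u)$ and $v$ with $v_{\Pi_u}(u)=v_{\Pi_u}(\infty)$. By (2.5),

$$\mathbf E|v^\circ(u)-v|^2\le4\min(1,u^{-2}).$$

Insert this in (2.10), and use (2.2) and $|d|^2\mathrm e^{-\ell|d|^2/2}\le1/\ell$. We obtain

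$$\mathbf E\iint(Y^\circ)^2dm\,dm\le C/\ell+C\,\mathbf E\,q_\ell,$$

where

$$q_\ell:=\iint_{|d|<1}\mathrm e^{-\ell|d|^2/2}\big(\langle d,v\rangle^2+\ell|d|^2\langle w,v\rangle^2\big)\,dm\,dm.$$

Now (2.2) and $L\preceq I$ give

$$\int_1^\infty q_\ell\,\frac{d\ell}\ell\le C\iint_{0<|d|<1}\Big(\big(1+\log\tfrac1{|d|}\big)\langle d,v\rangle^2+\langle w,v\rangle^2\Big)dm\,dm\le C.$$

Since $\nu\le Ct$ and $dt/t=-d\ell/(\gamma\ell)$, the bounds (2.7) and (2.9) yield (2.6). □

*Proof of the left inequality in Theorem 1.* Realize the process as independent processes of rate $\tau_i$ at the $w_i$, with first points $t_i$. The variables $U_i=1-\mathrm e^{-\tau_it_i}$ are independent and uniform, and $U_i^{-2}\le4+4(\tau_it_i)^{-2}$. Because $\tau_i\le1$,

$$\Sigma^{-1}+\sum_iU_i^{-2}a_i\otimes a_i\preceq\Sigma^{-1}+4H+4W\preceq4(I+W).$$

Lemma 1 completes the proof. □

## 3. Relation to the best possible accuracy

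We divide the data by $\delta$, so that $y_i=\langle a_i,x\rangle+\xi_i$. Random solutions are always independent of the noise.

### 3.1. Upper bound: Iterated unbiased correction

**Proposition 1.** *Let the noise be sharply bounded and let $M$ solve (2.1). Let $x$ be any random element with $\mathbf E\,x\otimes x\preceq\Sigma$ and $|\langle a_i,x\rangle|\le B$ for all $i$. Then there is an estimator with*

$$\mathbf E(x-\hat x)\otimes(x-\hat x)\preceq C(f,B)\,M^{-1}.$$

We use normal coordinates. A convex combination of $\mathbf E\,x\otimes x$ and $\Sigma$ provides a positive definite $\Sigma_0$ with

$$\mathbf E\,x\otimes x\preceq\Sigma_0,\qquad\langle\Sigma_0a_i,a_i\rangle\le2B^2,\qquad I\preceq\Sigma_0^{-1}+H+L.$$

The first lemma extends the unbiasedness of dithered rounding [6]. Unbiased estimation at a boundary is also the theme of [15].

**Lemma 2.** *From $y=\vartheta+\xi_1$ with $|\vartheta|\le B$ one can construct signed measures $\mathcal N^-$ and $\mathcal N^+$, carried by $(-\infty,\vartheta]$ and $[\vartheta,\infty)$, respectively. On these half-lines*

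$$\mathbf E\,\mathcal N^\pm(dc)=dc,\qquad\mathbf E|\mathcal N^\pm|(dc)\le C\,dc,$$

*and $|\mathcal N^\pm|(J)\le C(1+|J|)$ for every interval $J$. Here $C=C(f,B)$.*

*Proof.* The density $k(u)=f(1-u)$ of $1-\xi_1$ vanishes for $u<0$. Its derivative $dk$ is a finite measure with a non-zero atom at $0$. For large $\lambda$, the variation of the rest of $dk$, weighted by $\mathrm e^{-\lambda u}$, is smaller than this atom. A Neumann series then gives a locally finite convolution inverse $\varrho$ of $dk$ on $[0,\infty)$. Thus $\varrho*k=\mathbf 1_{[0,\infty)}$.

On $[-B,\infty)$ let $\mathcal N^-$ be the image of $\varrho$ under $u\mapsto y-1-u$. On $(-\infty,-B)$ let it be Lebesgue measure. Only the restriction of $\varrho$ to $[0,2B]$ is used, and $k$ is bounded, so all assertions follow. The measure $\mathcal N^+$ is obtained by reflection. □

For an index set $J$ and $\Lambda\ge3$, put

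$$H(J):=\sum_{i\in J}\tau_iw_i\otimes w_i,\qquad D(J,\Lambda):=H(J)+\sum_{i<j\text{ in }J,\ |d_{ij}|\le1/\Lambda}L_{ij}.$$

**Lemma 3.** *Let $\hat x$ be an estimator which does not use the data in $J$. Suppose that the second moment of $x-\hat x$ is bounded by $\Lambda I$ and by $\Sigma_0$. Then $\hat x$ and the data in $J$ yield an estimator whose error has second moment at most*

$$\big(\Sigma_0^{-1}+D(J,\Lambda)/\kappa\big)^{-1},\qquad\kappa=C(f,B)\sqrt\Lambda.$$

*Proof.* Put $h_i=\langle w_i,x-\hat x\rangle$. Let $\mathbf E_0$ denote expectation given $x$ and $\hat x$. Transport the measures which Lemma 2 assigns to $y_i$ by the map $c\mapsto(c-\langle a_i,\hat x\rangle)/\tau_i$. The new measures $\mathcal N_i^\pm$ have mean density $\tau_i$ on the two sides of $h_i$. Their variation on an interval of length $l$ is at most $C(1+\tau_il)$.

*Single observations.* Let $z_i=\mathcal N_i^-(0,\infty)-\mathcal N_i^+(-\infty,0)$. Then $\mathbf E_0z_i=\tau_ih_i$ and $\mathbf E_0z_i^2\le C\tau_i|h_i|(1+\tau_i|h_i|)$. Since $\mathbf E(\tau_ih_i)^2\le\min(\Lambda\tau_i^2,2B^2)$, we get

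$$\mathbf Ez_i^2\le C\sqrt\Lambda\,\tau_i. \tag{3.1}$$

*Pairs.* Let $0<\varepsilon:=|d_{ij}|\le1/\Lambda$. After reflecting the $j$th measures if necessary, we may assume $d_{ij}=w_i-w_j$. Put $\Delta=h_i-h_j$, so that $\mathbf E\Delta^2\le\Lambda\varepsilon^2\le\varepsilon$. Let $g(r)=1/(2|r|)$ for $\varepsilon\le|r|\le1$, and $g(r)=0$ otherwise. Define

$$z_{ij}:=\iint g(c-c')\big[\mathcal N_i^-(dc)\,\mathcal N_j^+(dc')-\mathcal N_i^+(dc)\,\mathcal N_j^-(dc')\big].$$

Because $g$ is even,

$$\mathbf E_0z_{ij}=\tau_i\tau_j\int g(r)\big[(\Delta-r)_+-(r-\Delta)_+\big]dr=\tau_i\tau_j\,\Delta\log(1/\varepsilon).$$

The effective domain of integration in $z_{ij}$ is covered by $C(1+|\Delta|)$ unit squares. The Cauchy–Schwarz inequality therefore gives

$$\mathbf E_0z_{ij}^2\le C\tau_i\tau_j(1+|\Delta|)\int g(r)^2|\Delta-r|\,dr\le C\tau_i\tau_j(1+|\Delta|)\Big(\log\frac1\varepsilon+\frac{|\Delta|}\varepsilon\Big).$$

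Hence

$$\mathbf Ez_{ij}^2\le C\sqrt\Lambda\,\tau_i\tau_j\log(1/\varepsilon). \tag{3.2}$$

Next write $\mathbf E_0(z_{ij}\mid y_i)=\tau_j\bar z_{ij}$. In $\bar z_{ij}$ the measure $\mathcal N_i^-$ is integrated against the function $c\mapsto\int_{h_j}^\infty g(c-c')\,dc'$. This function is at most $\log(1/\varepsilon)$ everywhere, and at most $\frac12\log_+\frac1{h_j-c}$ for $c<h_j$. The term with $\mathcal N_i^+$ is symmetric. So

$$\mathbf E\bar z_{ij}^2\le C\tau_i\,\mathbf E\big[(1+|\Delta|)\big(1+|\Delta|\log^2(1/\varepsilon)\big)\big]\le C\tau_i. \tag{3.3}$$

The same holds with $i$ and $j$ interchanged.

*The new estimator.* Let $D=D(J,\Lambda)$, and sum over the indices and pairs which occur in $D$. Then

$$D\hat x+\sum_iz_iw_i+\sum_{i<j}z_{ij}d_{ij}=Dx+\eta,\qquad\mathbf E_0\eta=0.$$

For any vector $b$, Hoeffding's decomposition bounds the conditional variance of $\sum z_{ij}\langle d_{ij},b\rangle$ by

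$$\sum_i\mathbf E_0\Big(\sum_j\tau_j|\bar z_{ij}\langle d_{ij},b\rangle|\Big)^2+\sum_{i<j}\mathbf E_0z_{ij}^2\,\langle d_{ij},b\rangle^2.$$

In the inner sum $\sum_j\tau_j\le4$. Thus (3.1)–(3.3) yield $\mathbf E\,\eta\otimes\eta\preceq\kappa D$.

The estimator $(\Sigma_0^{-1}+D/\kappa)^{-1}(Dx+\eta)/\kappa$ has the error $(\Sigma_0^{-1}+D/\kappa)^{-1}(\Sigma_0^{-1}x-\eta/\kappa)$. As $x$ and $\eta$ are uncorrelated, the assertion follows. □

To iterate Lemma 3 we must split the data without destroying the pairs. We use the theorem of Marcus, Spielman and Srivastava [11], in the version for arbitrary ranks due to M. B. Cohen and to Brändén [2].

**Fact 1.** *Let $X_i$ be finitely many independent, finitely valued, non-negative random matrices with $\sum\mathbf EX_i=I$ and $\operatorname{tr}\mathbf EX_i\le\varepsilon$. Then $\|\sum X_i\|\le(1+\sqrt\varepsilon)^2$ with positive probability.*

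We record two consequences; compare [1].

**(a)** Let $Q_i\succeq0$, $Q=\sum Q_i\preceq I$ and $\operatorname{tr}Q_i\le\varepsilon\le1$. For $0<p<1$ there is a set $J$ with $\|\sum_JQ_i-pQ\|\le5\sqrt\varepsilon$.

To see this, let $X_i$ be $(Q_i/p)\oplus0$ with probability $p$, and $0\oplus Q_i/(1-p)$ otherwise. Add small deterministic pieces of $(I-Q)\oplus(I-Q)$ and apply Fact 1.

**(b)** For $k=1,\dots,k_0$ let $Q_{ik}\succeq0$, $\sum_iQ_{ik}\preceq I$ and $\operatorname{tr}Q_{ik}\le\eta^216^{-k}/50$, where $\eta\le1$. Then there are disjoint sets $J_k$ with

$$\sum_{i\in J_k}Q_{ik}\succeq2^{-k}\Big(\sum_iQ_{ik}-\eta I\Big).$$

Indeed, at step $j$ we apply (a) with $p=1/2$ to the matrices $\bigoplus_{k\ge j}Q_{ik}$ of the remaining indices, and remove the resulting set $J_j$. The error at this step is at most $\eta4^{-j}$.

**Lemma 4.** *Let $\Lambda_k=\Lambda_0^{(4/3)^k}$, with $\Lambda_0$ sufficiently large in terms of $B$. For every $k_0$ there are disjoint sets $J_1,\dots,J_{k_0}$ with*

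$$\Sigma_0^{-1}+D(J_k,\Lambda_k)\succeq\Lambda_k^{-1/5}I.$$

*Proof.* The distances $|d_{ij}|$ form a pseudometric on the indices, and index $i$ has mass $\tau_i$. A pair with $|d_{ij}|\le1/\Lambda_0$ has *level* $r$ if $2^{-r-1}<|d_{ij}|\le2^{-r}$. We call it *heavy* if the ball of radius $2^{-r}$ about one of its ends has mass at least $r^{-3}$.

The pairs which have a level but are not heavy contribute at most $2\sum_r(r+1)r^{-3}H$ to $L$. Let $L_k$ be the sum of the $L_{ij}$ over heavy pairs with $|d_{ij}|\le1/\Lambda_k$. By (2.2), with an absolute constant $C_1$,

$$I\preceq\Sigma_0^{-1}+C_1(\log\Lambda_k)H+L_k. \tag{3.4}$$

We claim that every connected component of the graph of heavy pairs has mass at most $4$. By (2.2) it suffices to show that no path leaves the ball of radius $1/4$ about its starting point $i$. Suppose that one does, and stop it at its first exit.

For each level $r$, take a maximal $2^{1-r}$-separated set of points on the path whose $2^{-r}$-balls have mass at least $r^{-3}$. It has at most $4r^3$ elements. Every edge of level $r$ on the path lies within $3\cdot2^{-r}$ of one of them. The distances from $i$ along the path therefore sweep out a set of length at most $\sum_r24r^32^{-r}$, summed over the levels that occur. This is below $1/4$ for large $\Lambda_0$, a contradiction.

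Now fix a small absolute constant $\eta$, and put

$$M_k:=\Lambda_k^{1/10}\Sigma_0^{-1}+H+I/\log\Lambda_k,\qquad Q_{ik}:=\tau_i\,M_k^{-1/2}w_i\otimes M_k^{-1/2}w_i.$$

Then $\sum_iQ_{ik}\preceq I$, and

$$\operatorname{tr}Q_{ik}\le\min\Big(\tau_i\log\Lambda_k,\ \frac{2B^2}{\tau_i\Lambda_k^{1/10}}\Big)\le2B\,\Lambda_k^{-1/20}\sqrt{\log\Lambda_k}.$$

Let $Q_{i0}$ be half the sum of the $L_{ij}$ over the heavy pairs containing $i$. Then $\sum_iQ_{i0}\preceq I$ and $\operatorname{tr}Q_{i0}\le2/\Lambda_0$.

For large $\Lambda_0$, apply (a) with $p=\eta$ to the matrices $\bigoplus_{k=0}^{k_0}Q_{ik}$. This gives a set $J$ with error at most $\eta^2$. By (b), with $\eta^2$ in place of $\eta$, it contains disjoint sets $J_k'$ with

$$H(J_k')\succeq2^{-k}\eta\,(H-2\eta M_k).$$

The heavy pairs which meet $J$ contribute at most $3\eta I$ to $L$. Delete $J$ from each component, and apply (b) with the components as indices. The $k$th matrix of a component is its contribution to $L_k$, which has trace at most $16/\Lambda_k$. We obtain disjoint sets $J_k''$ outside $J$ with

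$$D(J_k'',\Lambda_k)\succeq2^{-k}(L_k-4\eta I).$$

Put $J_k=J_k'\cup J_k''$ and $D_k=D(J_k,\Lambda_k)$. For $\eta\le1/4$ the last two estimates give

$$H\preceq2^{k+1}\eta^{-1}D_k+\Lambda_k^{1/10}\Sigma_0^{-1}+\frac{4\eta}{\log\Lambda_k}I,\qquad L_k\preceq2^kD_k+4\eta I.$$

We insert this in (3.4) and take $4\eta(C_1+1)\le1/2$. Then $I\preceq C2^k\Lambda_k^{1/10}(\log\Lambda_k)(\Sigma_0^{-1}+D_k)$. For large $\Lambda_0$ this proves the lemma. □

*Proof of Proposition 1.* Choose $\Lambda_0$ so large that Lemma 4 applies and the constant of Lemma 3 is at most $\Lambda_0^{1/20}$. Choose $k_0$ with $\Sigma_0\preceq\Lambda_{k_0}I$, and start from $\hat x=0$.

Apply Lemma 3 with $J_k$ and $\Lambda_k$ for $k=k_0,\dots,1$. After step $k$ the second moment of the error is bounded by $\Sigma_0$ and by $\Lambda_k^{1/20+1/2+1/5}I=\Lambda_{k-1}I$. The last step gives the bound $\Lambda_0I$. □

### 3.2. Lower bound: Reduction to regular regression

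We use the van Trees inequality [5] in the following form.

**Fact 2.** *Let $\zeta$ have a compactly supported $C^1$ density with finite Fisher information matrix $\mathcal I_0$. Observe $\langle b_i,\zeta\rangle$ with independent additive errors whose $C^1$ densities have finite Fisher information $\mathcal I_i$. Then the error of every estimator of $\zeta$ has second moment at least $(\mathcal I_0+\sum\mathcal I_i\,b_i\otimes b_i)^{-1}$.*

**Proposition 2.** *Let $f$ be any density of bounded variation, and let $\Sigma=\sum_{j\le n}x_j\otimes x_j$. Put $x=\sum\zeta_jx_j$, where the $\zeta_j$ are independent with density $\cos^2(\pi\zeta/2)$ on $[-1,1]$. Then every estimator obeys*

$$\mathbf E(x-\hat x)\otimes(x-\hat x)\succeq c(f)\,\Gamma(\Sigma).$$

*Proof.* Take a smooth, compactly supported $\chi$ with $\sum_{j\in\mathbb Z}\chi^2(\cdot-j)=1$. For $0<r<1$ put $\chi_j(r)=\chi(\log\frac r{1-r}-j)$. Then $\int\chi_j^2\asymp\mathrm e^{-|j|}$, and the normalized density $\chi_j^2$ has Fisher information of order $\mathrm e^{2|j|}$. By scaling, the uniform law on an interval of length $l$ is a mixture of smooth densities whose information $\mathcal I$ satisfies $\mathbf P(\mathcal I>t^{-2})\le Ct/l$.

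For almost every $\lambda$ the set $\{f>\lambda\}$ is, up to a null set, a finite union of intervals. The integral of their number over $\lambda$ is half the variation of $f$. Hence $f$ is also such a mixture, with $\mathbf P(\mathcal I>t^{-2})\le C(f)\,t$. This means that $\mathcal I$ is stochastically smaller than $C(f)^2U_1^{-2}$.

Disclose the mixture component of each $\xi_i$. This can only reduce the Bayes error. Fact 2, with $\mathcal I_0=\pi^2I$, then gives the lower bound

$$\mathbf E\Big(\pi^2\Sigma^{-1}+\sum_i\mathcal I_i\,a_i\otimes a_i\Big)^{-1}\succeq c(f)\,\Gamma(\Sigma).\qquad\square$$

### 3.3. Comparison of the bounds

Suppose that each $\langle a_i,x\rangle$ is observed twice, and let $\Gamma_2$ belong to this doubled system. The sum $U_1^{-2}+U_2^{-2}$ is stochastically smaller than $8U_1^{-2}$. Therefore $\Gamma/8\preceq\Gamma_2\preceq\Gamma$.

Let $\mathbf E\,x\otimes x\preceq\Sigma$, and let $\bar x$ be the conditional mean of $x$ given the first copy of the data. Both $\langle a_i,x\rangle$ and $\langle a_i,\bar x\rangle$ lie within $1$ of $y_i$. Thus $x-\bar x$ satisfies the assumptions of Proposition 1 with $B=2$. The second copy of the data then yields an estimator with

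$$\mathbf E(x-\hat x)\otimes(x-\hat x)\preceq C(f)\,M^{-1}. \tag{3.5}$$

*Proof of the right inequality in Theorem 1.* Take uniform noise and the prior from Proposition 2, whose second moment is at most $\Sigma$. Proposition 2 for the doubled system and (3.5) give $\Gamma\preceq8\Gamma_2\preceq CM^{-1}$. □

We call $\Sigma$ *admissible* for the set (1.2) if $\Sigma=TKT^*$ with $K\succeq0$ of finite rank and $\operatorname{tr}K\le R^2$. Let $M_\Sigma$ be any solution of (2.1).

**Theorem 2.** *Let the noise be sharply bounded, and assume (B) or (R). Then, for all $A$, $F$, $S$ and $\delta$,*

$$e^2(F,S,\delta)\asymp\sup_\Sigma\operatorname{tr}S\,\Gamma(\Sigma)S^*\asymp\sup_\Sigma\operatorname{tr}S\,M_\Sigma^{-1}S^*,$$

*with suprema over the admissible $\Sigma$. The constants depend only on $f$ and $B$ under (B), and only on $f$ under (R).*

*Proof.* The second equivalence is Theorem 1. For the lower bound, write $K=\sum k_j\,g_j\otimes g_j$ with orthonormal $g_j$. Apply Proposition 2 with $x_j=\sqrt{k_j}\,Tg_j$. The prior is then carried by $F$.

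For the upper bound, note that the second moment $\Sigma$ of a finitely supported prior on $F$ is admissible. By Theorem 1 and Proposition 1, or (3.5) under (R), its Bayes risk is at most $C\operatorname{tr}S\Gamma(\Sigma)S^*$. The minimax theorem gives the asserted bound for every finite subset of $F$.

We may take the estimates of $Sx$ in the compact convex set $SF$. The laws of the data at $x$ and $x'$ differ in total variation by at most $C(f)\sum_i|\langle a_i,x-x'\rangle|$. So the risk functions are equicontinuous on the compact set $F$, and the bound extends to $F$. □

**Remark 1.** The lower bound needs neither (B), nor (R), nor the jumps. In the setting of Theorem 2, sharply bounded noise is therefore the most favourable noise of bounded variation, up to constants.

**Remark 2.** For uniform noise and $B=1$, exactly one of the numbers $y_i\pm1$ lies in $[-1,1]$, almost surely. It is uniformly distributed there, and the data tell on which side of it $\langle a_i,x\rangle$ lies. So Theorem 2 also gives the minimax error for one-bit measurements with known uniform thresholds.

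## 4. Examples

From $M\succeq H$ and the Cauchy–Schwarz inequality we have

$$\langle M^{-1}\theta,\theta\rangle\le\sum_ic_i^2\tau_i\qquad\text{for }\theta=\sum_ic_ia_i. \tag{4.1}$$

Taking traces in (2.1) and using (2.2) gives

$$\sum_i\tau_i\le\operatorname{rank}\Sigma\le\operatorname{tr}(M^{-1}\Sigma^{-1})+2\sum_i\tau_i. \tag{4.2}$$

**Example 1 (Step size plus one).** Let $A$ be invertible with singular system $(\sqrt{s_k},u_k,v_k)$. Suppose that $|v_k(i)|\le\kappa$, and that $s_k\le\kappa s_n$ for $n/2<k\le n$. Under the assumptions of Theorem 2, every non-decreasing $\varphi\ge0$ obeys

$$e(A_\varphi(R),I,\delta)\asymp\min_{0\le n\le N}\big\{R\varphi(s_{n+1})+b_n\big\},\qquad b_n:=\frac{\delta\,n}{N\sqrt{s_n}}, \tag{4.3}$$

where $b_0=\varphi(s_{N+1})=0$. The constants also depend on $\kappa$.

For the upper bound put $\bar\tau^2=N^{-1}\sum\tau_i^2$. By (4.1), $\langle M^{-1}u_k,u_k\rangle\le\kappa^2\delta^2\bar\tau/(Ns_k)$. We use this for $k\le n$, and $M^{-1}\preceq\Sigma$ for $k>n$. Since $\delta^2\bar\tau^2=\sum_ks_k\langle M^{-1}u_k,u_k\rangle$, we get

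$$\bar\tau\le\kappa^2n/N+\sqrt{s_n}\,R\varphi(s_{n+1})/\delta. \tag{4.4}$$

It follows that $\operatorname{tr}M^{-1}\le(R\varphi(s_{n+1})+\kappa^2b_n)^2$.

For the lower bound, let $\Sigma$ be a multiple of the projection onto the span of the $u_k$ with $n/2<k\le n$. Choose its trace as $\min(R\varphi(s_n),cb_n)^2$. For small $c$ we have $\sum\tau_i\le\frac14\operatorname{rank}\Sigma$, so (4.2) gives $\operatorname{tr}M^{-1}\ge\frac12\operatorname{tr}\Sigma$. Maximizing over $n$ proves (4.3).

Now let $s_j\asymp j^{-2a}$ and $\varphi(t)=t^{\mu/2a}$, with $\mu+a>1/2$ and fixed $R$ and $\delta$. Then (B) holds, and the error is of order $N^{-\mu/(\mu+a+1)}$. The Gaussian order is $(N^{-1/2})^{\mu/(\mu+a+1/2)}$. Thus the effective noise level drops from $N^{-1/2}$ to $N^{-1}$, while the degree rises from $a+1/2$ to $a+1$.

**Example 2 (The pair term is needed).** Let $F$ be the unit ball of $\mathbb R^{n+1}$ and let $\delta=1$. Observe each of the functionals $x_j\pm n^{-2}x_0$, $1\le j\le n$, exactly $n^2$ times. Then $N=2n^3$, and (B) holds with $B=2$.

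The map $\Gamma$ is monotone and concave. By symmetry it therefore suffices, up to a factor $2$, to consider $\Sigma=\operatorname{diag}(1,1/n,\dots,1/n)$. The existence proof gives a solution of the form $M=\operatorname{diag}(m_0,m_1,\dots,m_1)$, with all $\tau_i$ equal to some $\tau$.

By (4.2) we have $N\tau\le n+1$. Hence $m_1\ge N/(n\tau)\ge2n^4$, and (4.2) then gives $\tau\asymp n^{-2}$. The term $H$ contributes an amount of order $n$ to $m_0$. For large $n$, only pairs with the same $j$ and opposite signs contribute to $L$. Their distance is $\varepsilon\asymp m_0^{-1/2}$, and they contribute $4n\log(1/\varepsilon)$ to $m_0$. Thus $m_0\asymp n\log n$, and

$$e^2(F,I,1)\asymp\frac1{n\log n}.$$

Without $L$, equation (2.1) would predict the order $1/n$. The logarithm is the one found by Woodroofe [16] for densities which vanish linearly at an endpoint. The difference of two sharply bounded errors has such a density.

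**Example 3 (One jump is not enough).** In Example 1 let $v_k$ be the discrete trigonometric basis, ordered by frequency, and let $\mu+a=1$ and $\delta=R=1$. Up to constants, $AF$ is the Sobolev ball

$$N^{-1}\sum z_i^2+N\sum(z_{i+1}-z_i)^2\le1.$$

Let $Sx$ be the mean of $Ax$. For sharply bounded noise, (4.1) and (4.4) give $e(F,S,1)\le CN^{-3/4}$.

Now let the noise be standard exponential. Its density jumps at one end only, and its Hellinger modulus has the same order as that of uniform noise. Take $n\asymp N^{4/7}$ disjoint blocks of length $l=\lfloor N/n\rfloor$. Place a tent of height $1/l$ on each block independently with probability $q=c/\sqrt n$.

Each tent has squared Sobolev norm of order $n^3/N^2$. So for small $c$, with probability tending to one, the signal lies in $AF$ and has mean of order $\sqrt n/N$. The likelihood ratio of one tent against zero has second moment at most $\mathrm e$. The $\chi^2$-distance of the whole mixture from pure noise is therefore at most $\exp(2nq^2)-1$, which is small. Consequently

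$$e(F,S,1)\ge c'N^{-5/7}.$$

The error is larger by a power of $N$, so Theorem 2 does not extend to noise with a single jump.

## 5. Conclusion

For noise whose density jumps at both ends of its support, the degree of ill-posedness is that of Gaussian noise with disclosed, uniformly distributed standard deviations. Equation (2.1) computes it with absolute constants. Under (B) or (R) it determines the best possible accuracy for every operator, every source set and every quadratic loss, with no factor depending on the dimension. Single observations and pairs both matter, and larger groups change only the constants.

Conditions (B) and (R) enter only the upper bound of Theorem 2. We do not know whether that bound holds without either of them.
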